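# Fractal optimal controls and sharp finite element error estimates for sparse elliptic control on $C^{1,\beta}$ regions in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse optimal control of the Poisson equation in a smooth convex domain in $\mathbb R^3$. The desired state is bounded, and the control is a measure on a compact interior region $K$. If $K$ is of class $C^{1,\beta}$, $0<\beta<1$, then linear finite elements on quasi-uniform meshes, with $K$ resolved up to $O(h^{1+\beta})$, approximate the optimal state in $L^2$ with order $(1+\beta)/2$. This order cannot be improved. Every smooth region has arbitrarily small $C^{1,\beta}$ perturbations on which a dichotomy holds for all bounded desired states. Either the optimal state obeys a maximum principle, or the support of the optimal control has Hausdorff dimension $\beta$ in some ball and the error is exactly of order $h^{(1+\beta)/2}$. The second case occurs on an open set of data containing smooth functions, and its lower bound holds for continuous elements of any fixed degree. On polyhedral regions the exact order can be $1/2$ for smooth data.

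**Key words.** optimal control, sparsity, finite elements, lower bounds, Hausdorff dimension

**AMS subject classifications.** 28A78, 49K20, 49M25, 65N15, 65N30

## 1. Introduction

The subject of this paper is the problem

$$\text{Minimize}\quad J(q,u)=\frac12\|u-u_d\|_{L^2(\Omega)}^2+\alpha\|q\|_{\mathcal M},\qquad q\in\mathcal M(K),\tag{1.1}$$

subject to

$$-\Delta u=q\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega.\tag{1.2}$$

The domain $\Omega\subset\mathbb R^3$ is bounded and convex with smooth boundary. The control region $K\subset\Omega$ is compact and nonempty, and $\mathcal M(K)$ is the space of signed Radon measures on $K$. We always assume $\alpha>0$ and $u_d\in L^\infty(\Omega)$. The solution is denoted by $(\bar q,\bar u)$.

Problems of this type were studied by Clason and Kunisch [6, 7] and discretized with linear finite elements by Casas, Clason, and Kunisch [4]. In three dimensions Pieper and Vexler [11] proved

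$$\|\bar u-\bar u_h\|_{L^2(\Omega)}=O\big(h^{1/2}|\ln h|^{1/2}\big);\tag{1.3}$$

see also the thesis [10]. Their example for the order $1/2$ has an unbounded desired state. For controls acting on all of $\Omega$ they showed that $\|\bar u\|_{L^\infty(\Omega)}\le\|u_d\|_{L^\infty(\Omega)}$. For bounded $u_d$ this gives $\bar u\in H^1_0(\Omega)$ and convergence of almost first order. Related results for state constraints are due to Casas, Mateos, and Vexler [5].

Theorem 6.4 of [11] extends (1.3) to control regions contained in the observation domain, as in (1.1). The sentence preceding it asserts, without proof, that the improved regularity carries over as well. One might therefore expect almost first order convergence for (1.1). We show that this assertion fails, and that the attainable order is governed by the smoothness of $\partial K$. The numbered theorems of [11] are not affected.

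Our first result concerns any region $K$ of class $C^{1,\beta}$, $0<\beta<1$. If the meshes are quasi-uniform and $K$ is resolved up to $O(h^{1+\beta})$, then

$$|J(\bar q,\bar u)-J(\bar q_h,\bar u_h)|=O(h^{1+\beta})\quad\text{and}\quad\|\bar u-\bar u_h\|_{L^2(\Omega)}=O\big(h^{\frac{1+\beta}2}\big).\tag{1.4}$$

With $\beta=0$ this holds for every compact $K$, which removes the logarithm from (1.3) for bounded $u_d$.

Our main result is that (1.4) is sharp for the state, and not only for specially tuned data. Arbitrarily close to any smooth region we construct a $C^{1,\beta}$ region $K$ with the following property; see Theorem 3.1 and Corollary 6.2. For **every** $u_d\in L^\infty(\Omega)$ and $\alpha>0$, either $\|\bar u\|_{L^\infty(\Omega)}\le\|u_d\|_{L^\infty(K)}$, or the part of $\operatorname{supp}\bar q$ in some ball has positive and finite $\beta$-dimensional Hausdorff measure. In the second case every discretization as above satisfies

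$$c\,h^{\frac{1+\beta}2}\le\|\bar u-\bar u_h\|_{L^2(\Omega)}\le C\,h^{\frac{1+\beta}2}\qquad\text{for all small }h.\tag{1.5}$$

This case is stable under perturbations of $u_d$ in $L^\infty(\Omega)$, and it occurs whenever $u_d$ vanishes on $K$ and $\bar q\ne0$. Thus every number in $(\frac12,1)$ is the exact order of convergence for a problem with smooth desired state.

The proofs use that the adjoint state solves an obstacle problem for $\Delta^2$. Examining its biharmonic potential at contact points is an idea from Frehse [8] and Caffarelli and Friedman [2]. Our regions are defined by a lacunary series of Weierstrass type. A one-dimensional relative of the dimension statement is Sinai's result [13] that integrated Brownian motion touches its convex envelope on a set of dimension $1/2$. For controls with an $L^2$ density on a prescribed curve we refer to Leykekhman and Vexler [9]. In (1.1) the singular set is instead selected by the optimization. We are not aware of earlier estimates for (1.1) whose order varies with the smoothness of $K$.

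Section 2 contains the regularity theory, and section 3 the construction and the dichotomy. The discretization is introduced in section 4. Upper and lower bounds are proved in sections 5 and 6. Section 7 treats the limiting cases of polyhedral and $C^{1,1}$ regions.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\langle\mu,v\rangle=\int v\,d\mu$. The space $H^{-2}(\Omega)$ is the dual of $H^2(\Omega)\cap H^1_0(\Omega)$. Positive constants $c,C$ may depend on the data, but not on $h$ or on the points and radii under consideration. Throughout,

$$s=\frac{1+\beta}{2}.$$

## 2. Optimality system and regularity

Let $G$ be the Green's function of $\Omega$, so that $0\le G(x,y)\le(4\pi|x-y|)^{-1}$. The solution operator of (1.2) is $S\mu=\int G(\cdot,y)\,d\mu(y)$. It maps $L^2(\Omega)$ isomorphically onto $H^2(\Omega)\cap H_0^1(\Omega)$ and satisfies $(S\mu,f)=\langle\mu,Sf\rangle$. Hence $\|S\mu\|$ is equivalent to $\|\mu\|_{H^{-2}(\Omega)}$. The following conditions are taken from [7] and [11, section 6]. They are sufficient by convexity.

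**Theorem 2.1.** *Problem (1.1)–(1.2) has a unique solution. A measure $\bar q\in\mathcal M(K)$ with state $\bar u=S\bar q$ is optimal if and only if $\bar z=S(\bar u-u_d)$ satisfies*

$$|\bar z|\le\alpha\ \text{ on }K,\qquad \bar z=-\alpha\ \text{ on }\operatorname{supp}\bar q^+,\qquad\bar z=\alpha\ \text{ on }\operatorname{supp}\bar q^-.\tag{2.1}$$

Since $\bar z$ is continuous, $\bar q^+$ and $\bar q^-$ have disjoint compact supports. Thus $\bar u=S\bar q^+-S\bar q^-$ is defined at every point, with values in $[-\infty,\infty]$. For $M\ge0$ it satisfies the domination principle

$$\bar u\le M\ \text{ on }\operatorname{supp}\bar q^+\quad\Longrightarrow\quad\bar u\le M\ \text{ in }\Omega.\tag{2.2}$$

This is [11, Lemma 2.8], whose proof uses only that the two supports are compact and disjoint. Replacing $u_d$ by $-u_d$ exchanges $\bar q^+$ and $\bar q^-$, so we will usually argue for $\bar q^+$ only.

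We introduce the convex Lipschitz functions

$$P^\pm(x)=\frac1{8\pi}\int|x-y|\,d\bar q^\pm(y).$$

The function $\Delta(P^+-P^-)$ is the Newtonian potential of $\bar q$, which differs from $\bar u$ by a bounded harmonic function. Therefore

$$\bar z=w-P^++P^-,\tag{2.3}$$

where $\Delta w-u_d$ is bounded and harmonic. In particular $w\in C^{1,\gamma}_{\rm loc}(\Omega)$ for all $\gamma<1$, and $\bar z$ is locally Lipschitz. The function $w^+=w+P^-$ is locally $C^{1,\gamma}$ in $\Omega\setminus\operatorname{supp}\bar q^-$.

The geometry of $K$ enters through the following condition, where $0\le\beta<1$.

*Assumption 1.* There are $\Lambda,R_0>0$ such that for all $x\in K$ and $0<r\le R_0$ there is $e\in\mathbb R^3$ with $|e|=r$ and $\operatorname{dist}(x\pm e,K)\le\Lambda r^{1+\beta}$.

*Remark 2.2.* Every compact set satisfies Assumption 1 with $\beta=0$. A $C^{1,\beta}$ *region*, by which we mean the closure of a domain with $C^{1,\beta}$ boundary, satisfies it with exponent $\beta$. Indeed, where $K=\{x_3\ge\phi(x')\}$ in local coordinates, one takes $e=(e',\nabla\phi(x')\cdot e')$.

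**Theorem 2.3.** *Under Assumption 1 we have $|\bar q|(B_r(x))\le Cr^\beta$ for all $x\in\mathbb R^3$ and $r>0$.*

*Proof.* It suffices to consider $\bar q^+$, points $x\in\operatorname{supp}\bar q^+$, and small $r$. Choose $e$ by Assumption 1 and write $\delta^2v=v(x+e)+v(x-e)-2v(x)$. By (2.1) and the Lipschitz continuity of $\bar z$, we have $\delta^2\bar z\ge-Cr^{1+\beta}$. Hence

$$\delta^2P^+=\delta^2w^+-\delta^2\bar z\le Cr^{1+\beta}.$$

The second difference of $|\cdot-y|$ is nonnegative for all $y$. For $y\in B_{r/2}(x)$ it is at least $2r-2|x-y|\ge r$. Thus $r\,\bar q^+(B_{r/2}(x))\le Cr^{1+\beta}$. ∎

**Corollary 2.4.** *Under Assumption 1 we have, for all $x$ and $r>0$,*

$$\int_{|x-y|\ge r}\frac{d|\bar q|(y)}{|x-y|}\le Cr^{\beta-1},\qquad\|\bar u\|_{L^2(B_r(x)\cap\Omega)}\le Cr^{\beta+\frac12}.\tag{2.4}$$

*If $\beta>0$, then $\bar z\in C^{1,\beta}_{\rm loc}(\Omega)$.*

*Proof.* The first bound follows by summation over dyadic annuli, since $\beta<1$. By Minkowski's inequality, the potential of $\bar q|_{B_{2r}(x)}$ has $L^2(B_r(x))$-norm at most $Cr^\beta r^{1/2}$. The potential of the remaining part is bounded by $Cr^{\beta-1}$ on $B_r(x)$. This gives the second bound.

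For $\beta>0$ the measure $\bar q$ has no atoms. Hence $P^\pm$ is differentiable, and

$$|\nabla P^\pm(x)-\nabla P^\pm(x')|\le C\int\min\Big\{1,\frac{|x-x'|}{|x-y|}\Big\}\,d|\bar q|(y)\le C|x-x'|^\beta.\qquad∎$$

The next lemma shows that the maximum principle can fail only if there is a contact point with nonzero gradient.

**Lemma 2.5.** *Let $K$ be a $C^{1,\beta}$ region, $0<\beta<1$. If $\|\bar u\|_{L^\infty(\Omega)}>\|u_d\|_{L^\infty(K)}$, where the left side may be infinite, then $\nabla\bar z(x_0)\ne0$ for some $x_0\in\operatorname{supp}\bar q$.*

*Proof.* Set $M=\|u_d\|_{L^\infty(K)}$. By (2.2), after a change of sign if necessary, there is $x_0\in\operatorname{supp}\bar q^+$ with $\bar u(x_0)>M$. Since $\bar u$ is lower semicontinuous near $x_0$, we have $\bar u>M$ in a ball $B$ around $x_0$.

In $B\cap\operatorname{int}K$ the function $\bar z+\alpha$ is nonnegative and satisfies $-\Delta(\bar z+\alpha)>0$ almost everywhere. By the strong minimum principle it is positive there. In particular $x_0\in\partial K$.

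It remains to run Hopf's argument. Choose coordinates with $x_0=0$ and inner normal $e_3$. For a large $L$ and all small $\sigma$, the set $D=\{x\in B_\sigma(0):x_3>L|x|^{1+\beta}\}$ satisfies $\overline D\setminus\{0\}\subset B\cap\operatorname{int}K$. The function

$$\zeta(x)=x_3+\frac{2L(2+\beta)}{\beta}\,x_3^{1+\beta}-2L|x|^{1+\beta}$$

is subharmonic in $D$, because $x_3^{\beta-1}\ge|x|^{\beta-1}$. For small $\sigma$ it is nonpositive where $x_3=L|x|^{1+\beta}$. On $\overline D\cap\partial B_\sigma(0)$ the function $\bar z+\alpha$ has a positive minimum. Therefore $\bar z+\alpha\ge\varepsilon\zeta$ on $\partial D$ for some $\varepsilon>0$, and hence in $D$. This gives $\partial_3\bar z(0)\ge\varepsilon$. ∎

## 3. Control regions with fractal optimal controls

Fix $0<\beta<1$ and a compact region $K_0\subset\Omega$ with smooth boundary $\Sigma$ and inner unit normal $n$.

Let $\psi$ be a smooth nondecreasing function on $[0,\infty)$ that equals $t^2$ on $[0,\frac14]$ and is constant on $[\frac13,\infty)$. For a number $\lambda>1$, to be fixed below, set $r_k=\lambda^{-k}$. Choose nested sets $X_1\subset X_2\subset\dots\subset\Sigma$ such that $X_k$ is maximal among the subsets of $\Sigma$ whose points have mutual Euclidean distances at least $r_k$. Every point of $\Sigma$ then has distance less than $r_k$ from $X_k$. On $\mathbb R^3$ we define

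$$g_k(x)=r_k^{1+\beta}\,\psi\Big(\frac{\operatorname{dist}(x,X_k)}{r_k}\Big),\qquad g_{<k}=\sum_{1\le j<k}g_j,\qquad g=\sum_{j\ge1}g_j.$$

The balls $B_{r_k/2}(v)$, $v\in X_k$, are disjoint. So $g_k$ is smooth, and $|D^ig_k|\le c_0r_k^{1+\beta-i}$ for $i=0,1,2$, with a constant $c_0\ge2$ depending only on $\psi$. It follows that $g\in C^{1,\beta}(\mathbb R^3)$ and that the functions $g_{<k}$ are uniformly Lipschitz.

We set $A=(21\sqrt{c_0})^3$ and fix $\lambda$ such that

$$\lambda^{1-\beta}\ge600\,c_0,\qquad\lambda^\beta\ge2A.\tag{3.1}$$

Then

$$|D^2g_{<k}|\le2c_0r_{k-1}^{\beta-1},\qquad g\ge g_{<k},\qquad g=g_{<k}\ \text{ on }X_k.\tag{3.2}$$

Finally, let $a>0$ be any number for which $a\sup g$ is smaller than the width of a tubular neighborhood of $\Sigma$. We define

$$K=K_0\setminus\{p+t\,n(p):\ p\in\Sigma,\ 0\le t<a\,g(p)\}.\tag{3.3}$$

This is a $C^{1,\beta}$ region. Its boundary is the image of $\Sigma$ under the bi-Lipschitz map $\Phi(p)=p+a\,g(p)n(p)$, which tends to the identity in $C^{1,\beta}$ as $a\to0$.

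**Theorem 3.1.** *Let $K$ be given by (3.3). For every $u_d\in L^\infty(\Omega)$ and $\alpha>0$, exactly one of the following statements holds.*

$(\mathrm R)$ *$\|\bar u\|_{L^\infty(\Omega)}\le\|u_d\|_{L^\infty(K)}$.*

$(\mathrm S_\beta)$ *There is a ball $B$, centered at a point of $\operatorname{supp}\bar q$, such that for every $0<r\le1$ the set $B\cap\operatorname{supp}\bar q$ can be covered by at most $Cr^{-\beta}$ balls of radius $r$.*

**Corollary 3.2.** *Let $K$ be given by (3.3). In case $(\mathrm S_\beta)$ we have*

$$0<\mathcal H^\beta(B\cap\operatorname{supp}\bar q)<\infty,\qquad\bar u\notin L^\infty(\Omega),\qquad\bar u\notin H^1(\Omega).$$

*For each $\alpha>0$ the desired states leading to $(\mathrm S_\beta)$ form an open subset of $L^\infty(\Omega)$. It contains every $u_d$ with $u_d=0$ on $K$ and $\max_K|Su_d|>\alpha$.*

For example, any sufficiently large multiple of a nonzero, nonnegative function in $C_c^\infty(\Omega\setminus K)$ leads to $(\mathrm S_\beta)$.

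We prepare the proofs with three lemmas. The first provides test functions and does not depend on the form of $K$.

**Lemma 3.3.** *Let $K\subset\Omega$ be any compact set, and let $(\mathrm S_\beta)$ hold with $0\le\beta<1$. After shrinking $B$, the following is true. For every Borel set $F\subset B\cap\operatorname{supp}\bar q$ and every sufficiently small $t>0$ there is $\varphi\in C_c^\infty(\Omega)$, vanishing at distance at least $2t$ from $F$, such that $|\langle\bar q,\varphi\rangle|\ge|\bar q|(F)$ and*

$$\|\nabla\varphi\|\le Ct^{1-s},\qquad\|\varphi\|_{H^2(\Omega)}\le Ct^{-s},\qquad\|\Delta\varphi\|_{L^1(\Omega)}\le Ct^{1-\beta}.$$

*Neither $C$ nor the range of $t$ depends on $F$.*

*Proof.* Shrink $B$ so that the doubled ball is compactly contained in $\Omega$ and $\bar q$ has one sign on it. Let $\varphi$ be the mollification, with radius $t$, of the indicator function of the $t$-neighborhood of $F$. Then $\varphi\ge0$, $\varphi=1$ on $F$, and $|D^i\varphi|\le Ct^{-i}$. By $(\mathrm S_\beta)$ the support of $\varphi$ has volume at most $Ct^{3-\beta}$. All claims follow. ∎

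For the next two lemmas, let $K$ be given by (3.3), and let $x_0\in\operatorname{supp}\bar q^+$ satisfy $\nabla\bar z(x_0)\ne0$. Since $x_0$ minimizes $\bar z$ on $K$, we have $x_0=\Phi(p_0)$ for some $p_0\in\Sigma$, and $\nabla\bar z(x_0)$ is a positive multiple of the inner normal of $K$. The vector $n(p_0)$ is transversal to $\partial K$ and points into $K$. Consequently

$$b(p)=a\,\nabla\bar z(\Phi(p))\cdot n(p)$$

is bounded below by a positive constant on a compact neighborhood $\Sigma_0$ of $p_0$ in $\Sigma$. We study the contact set

$$E=\{p\in\Sigma_0:\bar z(\Phi(p))=-\alpha\}.$$

Near any $p\in\Sigma$, the surface is a graph over its tangent space $T_p$. For small $\xi\in T_p$ let $\pi_p(\xi)\in\Sigma$ be the point over $p+\xi$, so that $\pi_p(\xi)=p+\xi+O(|\xi|^2)$. We abbreviate $r=r_k$. The symbol $o(\cdot)$ refers to $k\to\infty$ and is uniform in $p$ and $\xi$.

**Lemma 3.4.** *For each $p\in E$ there is an affine function $\ell_p$ on $T_p$ such that the convex function*

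$$f_p(\xi)=b(p)^{-1}P^+\big(\Phi(p)+D\Phi(p)\xi\big)+\ell_p(\xi)$$

*satisfies, for $|\xi|\le r$,*

$$f_p(\xi)=g(p+\xi)+o(r^{1+\beta})\qquad\text{if }\pi_p(\xi)\in E,\tag{3.4}$$

$$f_p(\xi)\le g_{<j}(p+\xi)+9c_0\,r_{j-1}^{\beta-1}r_j^2+o(r^{1+\beta})\qquad\text{for }j\in\{k,k+1\}.\tag{3.5}$$

*Proof.* Let $|\xi|\le4r$ and $\tau=g(p+\xi)-g(p)-\nabla g(p)\cdot\xi$, so that $\tau=O(r^{1+\beta})$. Since $\Sigma$ is smooth and $g$ is Lipschitz,

$$\Phi(\pi_p(\xi))=\Phi(p)+D\Phi(p)\xi+a\tau\,n(p)+O(r^2).$$

By Corollary 2.4 the gradient of $\bar z$ is $\beta$-Hölder continuous. Hence

$$\bar z(\Phi(\pi_p(\xi)))=\bar z\big(\Phi(p)+D\Phi(p)\xi\big)+b(p)\tau+O(r^{1+2\beta}+r^2).$$

We insert $\bar z=w^+-P^+$. The function $w^+$ is $C^{1,\gamma}$ near $\Phi(E)$ for some $\gamma>\beta$, so it can be replaced by its first order Taylor polynomial at $\Phi(p)$. Collecting the affine terms in $\ell_p$ and using (2.1), we obtain

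$$0\le\frac{\bar z(\Phi(\pi_p(\xi)))+\alpha}{b(p)}=g(p+\xi)-f_p(\xi)+o(r^{1+\beta}),\qquad|\xi|\le4r.\tag{3.6}$$

This implies (3.4).

Now let $|\xi|\le r$ and $j\in\{k,k+1\}$. For each unit vector $e\in T_p$, some point of $X_j$ has distance less than $r_j$ from $\pi_p(\xi+2r_je)$. This point has the form $\pi_p(\eta)$ with $|\eta-\xi|\le3r_j$ and $(\eta-\xi)\cdot e>0$. By separation, $\xi$ is therefore a convex combination $\sum\theta_i\eta_i$ of points with $\pi_p(\eta_i)\in X_j$ and $|\eta_i-\xi|\le3r_j$.

By (3.2) we have $g(p+\eta_i)=g_{<j}(p+\eta_i)+O(r^2)$. The convexity of $f_p$ and (3.6) give

$$f_p(\xi)\le\sum_i\theta_if_p(\eta_i)\le\sum_i\theta_i\,g_{<j}(p+\eta_i)+o(r^{1+\beta}).$$

We expand $g_{<j}$ around $p+\xi$. The linear terms cancel, and by (3.2) the remainder is at most $c_0r_{j-1}^{\beta-1}(3r_j)^2$. This proves (3.5). ∎

The next lemma is the central step. From one scale to the next, the contact set can split into many pieces only where $\bar q$ carries mass of order $r^\beta$. There are at most $Cr^{-\beta}$ such places.

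**Lemma 3.5.** *For $0<\varrho\le1$, the set $E$ can be covered by at most $C\varrho^{-\beta}$ balls of radius $\varrho$.*

*Proof.* Throughout, $k$ is large and $r=r_k$.

*Step 1: localization.* Let $p\in E$. By (3.4) and (3.5) with $\xi=0$ and $j=k$, and by (3.1),

$$g_k(p)\le g(p)-g_{<k}(p)\le9c_0\lambda^{\beta-1}r^{1+\beta}+o(r^{1+\beta})<\tfrac1{64}r^{1+\beta}.$$

Hence $\operatorname{dist}(p,X_k)<r/8$. Define

$$E_k(v)=E\cap B_{r_k/8}(v),\qquad Y_k=\{v\in X_k:E_k(v)\ne\emptyset\}.$$

The sets $E_k(v)$, $v\in Y_k$, cover $E$. We call $v'\in Y_{k+1}$ a *child* of $v\in Y_k$ if $E_{k+1}(v')$ meets $E_k(v)$. Every element of $Y_{k+1}$ is a child of some element of $Y_k$. Since the points of $X_{k+1}$ are $r_{k+1}$-separated, each $v$ has at most $C\lambda^3$ children.

*Step 2: light and heavy points.* For a number $L\ge1$ we call $v\in Y_k$ *light* if

$$\bar q^+\big(B_{Lr}(\Phi(v))\big)\le r^\beta/L,$$

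and *heavy* otherwise. Let $v$ be light, $p\in E_k(v)$, and $|\xi|\le r$. The segment from $\Phi(p)$ to $\Phi(p)+D\Phi(p)\xi$ lies in $B_{Cr}(\Phi(v))$. The function $|\cdot-y|$ is 1-Lipschitz, and its Hessian is bounded by $|\cdot-y|^{-1}$. With (2.4) we find

$$\frac{f_p(0)+f_p(\xi)}2-f_p\Big(\frac\xi2\Big)\le C\int\min\Big\{r,\frac{r^2}{|\Phi(v)-y|}\Big\}\,d\bar q^+(y)\le C\big(L^{-1}+L^{\beta-1}\big)r^{1+\beta}.\tag{3.7}$$

Here $C$ is independent of $L$ and $k$. We fix $L$ so large that the right side is at most $\lambda^{-2}r^{1+\beta}$.

Since $\Phi$ is bi-Lipschitz, the balls $B_{Lr}(\Phi(v))$, $v\in X_k$, have overlap bounded independently of $k$. So there are at most $Cr^{-\beta}$ heavy points.

*Step 3: a light point has at most $A$ children.* Let $v$ be light and $p,p'\in E_k(v)$. Write $p'=\pi_p(\xi)$, where $|\xi|\le r/4$. The segment from $p$ to $p+\xi$ lies in $B_{r/4}(v)$. In this ball $g_k=r^{\beta-1}|\cdot-v|^2$, so (3.1) and (3.2) give $D^2g_{<k+1}\ge r^{\beta-1}I$.

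We now use $g_{<k+1}\le g$ and (3.4) at the two endpoints, (3.5) with $j=k+1$ at the midpoint, and then (3.7):

$$\begin{aligned}\frac{r^{\beta-1}}8|\xi|^2&\le\frac{g_{<k+1}(p)+g_{<k+1}(p+\xi)}2-g_{<k+1}\Big(p+\frac\xi2\Big)\\&\le\frac{f_p(0)+f_p(\xi)}2-f_p\Big(\frac\xi2\Big)+9c_0\lambda^{-2}r^{1+\beta}+o(r^{1+\beta})\\&\le(9c_0+2)\lambda^{-2}r^{1+\beta}.\end{aligned}$$

Thus $|\xi|\le9\sqrt{c_0}\,r_{k+1}$, and so $|p-p'|\le10\sqrt{c_0}\,r_{k+1}$. All children of $v$ therefore lie within distance $(10\sqrt{c_0}+\frac18)r_{k+1}$ of $p$. A comparison of volumes bounds their number by $(20\sqrt{c_0}+\frac54)^3\le A$.

*Step 4: counting.* The previous steps show that

$$\#Y_{k+1}\le A\,\#Y_k+C\lambda^{k\beta}.$$

By (3.1), the numbers $N_k=\lambda^{-k\beta}\,\#Y_k$ satisfy $N_{k+1}\le\frac12N_k+C$ and are therefore bounded. This proves the claim for $\varrho=r_k$ with large $k$. It follows for all $\varrho\le1$ because $r_k/r_{k+1}=\lambda$ is fixed. ∎

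*Proof of Theorem 3.1.* Suppose that (R) fails. By Lemma 2.5, after a change of sign if necessary, there is $x_0\in\operatorname{supp}\bar q^+$ with $\nabla\bar z(x_0)\ne0$. Every point of $\operatorname{supp}\bar q$ near $x_0$ minimizes $\bar z$ on $K$ with nonzero gradient, and hence lies on $\partial K$. Thus $B\cap\operatorname{supp}\bar q\subset\Phi(E)$ for a small ball $B$ around $x_0$, and Lemma 3.5 gives $(\mathrm S_\beta)$.

Conversely, let $(\mathrm S_\beta)$ hold, and apply Lemma 3.3 with $F=B\cap\operatorname{supp}\bar q$. For all small $t$,

$$0<|\bar q|(B)\le|(\bar u,\Delta\varphi)|\le Ct^{1-\beta}\|\bar u\|_{L^\infty(\Omega)}.$$

So $\bar u$ is unbounded, and (R) fails. ∎

*Proof of Corollary 3.2.* The Hausdorff measure is finite by the covering property. It is positive by Theorem 2.3 and the mass distribution principle. We have just seen that $\bar u$ is unbounded. If $\bar u$ were in $H^1(\Omega)$, the same test functions would give $|\bar q|(B)\le Ct^{1-s}\|\nabla\bar u\|\to0$, a contradiction.

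By Theorem 3.1, $(\mathrm S_\beta)$ is equivalent to $\|\bar u\|_{L^\infty(\Omega)}>\|u_d\|_{L^\infty(K)}$. The map $u_d\mapsto\bar u$ is a proximal map and hence nonexpansive in $L^2(\Omega)$. The $L^\infty$-norm is lower semicontinuous on $L^2(\Omega)$, so this condition is open.

If $u_d=0$ on $K$, then (R) means $\bar q=0$. By Theorem 2.1 this is equivalent to $\max_K|Su_d|\le\alpha$. ∎

## 4. Discretization

We use the setting of [4, 11]. Let $\{\mathcal T_h\}$ be a shape regular, quasi-uniform family of conforming meshes of closed tetrahedra. They fill polyhedra $\overline\Omega_h\subset\overline\Omega$ whose boundary nodes lie on $\partial\Omega$. The space $V_h$ consists of the continuous piecewise linear functions vanishing outside $\Omega_h$. We denote the interior nodes by $x_i$, the nodal basis by $e_i$, and the span of the measures $\delta_{x_i}$ by $\mathcal M_h$. From now on $h$ is sufficiently small.

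The discrete state $S_h\mu\in V_h$ is defined by

$$(\nabla S_h\mu,\nabla v_h)=\langle\mu,v_h\rangle\qquad\text{for all }v_h\in V_h.$$

The Ritz projection $R_h$ satisfies $R_hSf=S_hf$ for $f\in L^2(\Omega)$.

*Assumption 2.* The discrete control region $K_h$ is compact, and its Hausdorff distance from $K$ is at most $Ch^{1+\beta}$.

This includes the variational discretization $K_h=K$. It also includes unions of cells whose boundary interpolates the boundary of a $C^{1,\beta}$ region. Let $\bar q_h$ be any solution of

$$\text{Minimize}\quad J(\mu,S_h\mu),\qquad\mu\in\mathcal M(K_h),\tag{4.1}$$

and set

$$\bar u_h=S_h\bar q_h,\qquad\hat q_h=\sum_i\langle\bar q_h,e_i\rangle\,\delta_{x_i}\in\mathcal M_h.$$

Then $S_h\hat q_h=\bar u_h$. If $K_h$ is a union of cells, $\hat q_h$ is the nodal solution of (4.1) used in [4, 11].

Besides standard interpolation, inverse, and $L^2$ error estimates [1], we need two known results. First, by [11, Lemma 3.3], for $1<p<3$ and $\frac1p+\frac1{p'}=1$,

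$$\|(S-S_h)\mu\|_{L^p(\Omega)}\le C_ph^{2-\frac3{p'}}\|\mu\|_{\mathcal M},\qquad\|(S-S_h)\mu\|_{L^1(\Omega)}\le Ch^2|\ln h|^{\frac{11}4}\|\mu\|_{\mathcal M}.\tag{4.2}$$

The second is the interior estimate of Schatz and Wahlbin [12, Theorem 5.1 and Corollary 5.1], rescaled from the unit ball. There is $\kappa\ge3$ with the following property. Let $d\ge\kappa h$ and $B_{2d}(y)\subset\Omega_h$. Let $v\in W^{2,\infty}(B_d(y))$ and $v_h\in V_h$ satisfy $(\nabla(v-v_h),\nabla\chi)=0$ for all $\chi\in V_h$ supported in $B_d(y)$. Then

$$|(v-v_h)(y)|\le Ch^2\ln(d/h)\,\|D^2v\|_{L^\infty(B_d(y))}+Cd^{-3/p}\|v-v_h\|_{L^p(B_d(y))}.\tag{4.3}$$

Our first lemma is a cellwise form of the duality argument in [3]. For line sources, compare [9, Lemma 4.4].

**Lemma 4.1.** *For every measure $\mu$ with compact support in $\Omega_h$,*

$$\|(S-S_h)\mu\|^2\le Ch\sum_{T\in\mathcal T_h}|\mu|(T)^2.$$

*In particular, $\|\bar u-S_h\bar q\|\le Ch^s$ under Assumption 1.*

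*Proof.* Let $e=(S-S_h)\mu$ and $v=Se$, and let $I_h$ be the nodal interpolation. Then $\|e\|^2=\langle\mu,v-R_hv\rangle$. Interpolation and inverse estimates give

$$\sum_T\|v-R_hv\|^2_{L^\infty(T)}\le Ch\|v\|_{H^2(\Omega)}^2+Ch^{-3}\|I_hv-R_hv\|^2\le Ch\|e\|^2.$$

The Cauchy–Schwarz inequality yields the first claim. The second follows from Theorem 2.3, which gives $\sum_T|\bar q|(T)^2\le Ch^\beta$. ∎

Set $\rho=\frac18\operatorname{dist}(K,\partial\Omega)$ and $U_t=\{x:\operatorname{dist}(x,K)<t\}$.

**Lemma 4.2.** *Under Assumption 1 we have $\|\bar z-R_h\bar z\|_{L^\infty(U_\rho)}\le Ch^{1+\beta}$.*

*Proof.* For $x\in U_\rho$ let $e=(S-S_h)\delta_x$. Then

$$(\bar z-R_h\bar z)(x)=(\bar u-u_d,e).$$

Set $\varepsilon=(1-\beta)/2$ and choose $p$ with $3/p'=\varepsilon$. By (4.2), $\|e\|_{L^p(\Omega)}\le Ch^{2-\varepsilon}\le Ch^{1+\beta}$. Since $u_d$ is bounded, and $\bar u$ is bounded outside $U_{2\rho}$, it remains to estimate the integral of $|\bar u\,e|$ over $U_{2\rho}$.

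Let $\theta=\rho/\operatorname{diam}\Omega$ and $R_*=\kappa h/\theta$. By (2.4) and by (4.2) with exponent 2, the ball $B_{R_*}(x)$ contributes at most $Ch^{\beta+1/2}h^{1/2}$.

For $y\in U_{2\rho}$ with $R=|x-y|\ge R_*$, we apply (4.3) to $v=G(\cdot,x)$ with $d=\theta R$. The function $v$ is harmonic and bounded by $C/R$ on $B_{2d}(y)$. Therefore

$$|e(y)|\le Ch^2R^{-3}\ln(R/h)+CR^{\varepsilon-3}h^{2-\varepsilon}\le Ch^{2-\varepsilon}R^{\varepsilon-3}.$$

By (2.4), $\|\bar u\|_{L^1(B_R(x)\cap\Omega)}\le CR^{\beta+2}$. Since $\varepsilon+\beta-1=-\varepsilon$, the dyadic annuli outside $B_{R_*}(x)$ contribute at most

$$Ch^{2-\varepsilon}\sum_{j\ge0}(2^jR_*)^{-\varepsilon}\le Ch^{2-2\varepsilon}=Ch^{1+\beta}.\qquad∎$$

## 5. General error estimates

We now prove (1.4), together with an estimate for the control.

**Theorem 5.1.** *Let Assumptions 1 and 2 hold with $0\le\beta<1$. Then*

$$|J(\bar q,\bar u)-J(\bar q_h,\bar u_h)|\le Ch^{1+\beta},\qquad\|\bar u-\bar u_h\|+\|\bar q-\hat q_h\|_{H^{-2}(\Omega)}\le Ch^{\frac{1+\beta}2}.$$

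*Proof.* By (2.1) we have $(\bar u,\bar u-u_d)=\langle\bar q,\bar z\rangle=-\alpha\|\bar q\|_{\mathcal M}$. Expanding the square in $J$, we obtain for every $\mu\in\mathcal M(K_h)$

$$J(\mu,S_h\mu)-J(\bar q,\bar u)=\tfrac12\|S_h\mu-\bar u\|^2+\langle\mu,R_h\bar z\rangle+\alpha\|\mu\|_{\mathcal M}.\tag{5.1}$$

Lemma 4.2, Assumption 2, and the Lipschitz continuity of $\bar z$ give $|R_h\bar z|\le\alpha+Ch^{1+\beta}$ on $K_h$. Comparison with $\mu=0$ shows that $\alpha\|\bar q_h\|_{\mathcal M}\le\frac12\|u_d\|^2$. Hence

$$J(\bar q_h,\bar u_h)-J(\bar q,\bar u)\ge\tfrac12\|\bar u_h-\bar u\|^2-Ch^{1+\beta}.\tag{5.2}$$

For the opposite bound, choose a Borel map from $K$ to $K_h$ that moves points by at most $Ch^{1+\beta}$. Let $\tilde q$ be the image of $\bar q$ under this map. Then $\|\tilde q\|_{\mathcal M}\le\|\bar q\|_{\mathcal M}$, and

$$\langle\tilde q,R_h\bar z\rangle+\alpha\|\tilde q\|_{\mathcal M}\le\langle\bar q,\bar z\rangle+\alpha\|\bar q\|_{\mathcal M}+Ch^{1+\beta}=Ch^{1+\beta}.$$

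The embedding $H^2(\Omega)\hookrightarrow C^{0,1/2}(\overline\Omega)$ gives $\|S(\tilde q-\bar q)\|\le Ch^s$. By Theorem 2.3 we have $|\tilde q|(T)\le Ch^\beta$ for every cell, so Lemma 4.1 gives $\|(S-S_h)\tilde q\|\le Ch^s$. The optimality of $\bar q_h$ and (5.1) with $\mu=\tilde q$ now imply

$$J(\bar q_h,\bar u_h)-J(\bar q,\bar u)\le Ch^{1+\beta}.$$

Together with (5.2), this proves the estimates for the cost and the state.

For the control we use $\langle\bar q_h-\bar q,e_i\rangle=(\nabla(\bar u_h-S_h\bar q),\nabla e_i)$ and $\|\nabla e_i\|^2\le Ch$. An inverse estimate gives

$$\sum_i\langle\bar q_h-\bar q,e_i\rangle^2\le Ch^{-1}\|\bar u_h-S_h\bar q\|^2\le Ch^\beta.$$

Theorem 2.3 gives $\sum_i\langle\bar q,e_i\rangle^2\le Ch^\beta$. Thus $\sum_T|\hat q_h|(T)^2\le Ch^\beta$, and by Lemma 4.1

$$\|S(\bar q-\hat q_h)\|\le\|\bar u-\bar u_h\|+\|(S_h-S)\hat q_h\|\le Ch^s.\qquad∎$$

If the optimal state happens to be bounded, one recovers the order of [11, Theorem 5.1].

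**Corollary 5.2.** *If $\bar u\in L^\infty(\Omega)$ and Assumption 2 holds with $\beta=1$, then $\|\bar u-\bar u_h\|\le Ch|\ln h|^{11/8}$.*

*Proof.* On small balls $\bar q$ has one sign. Testing (1.2) with a cutoff function therefore gives $|\bar q|(B_r(x))\le Cr$. The $L^1$ estimate in (4.2) gives $\|\bar z-R_h\bar z\|_{L^\infty(\Omega)}\le Ch^2|\ln h|^{11/4}$. We use these two bounds in place of Theorem 2.3 and Lemma 4.2 in the preceding proof. ∎

## 6. Lower bounds

Property $(\mathrm S_\beta)$ limits the best approximation of $\bar u$ and $\bar q$. The following bounds therefore apply to every method that uses the same discrete spaces.

**Theorem 6.1.** *Let Assumption 1 and $(\mathrm S_\beta)$ hold with the same $0\le\beta<1$, and let $m\ge1$. There are $c,h_0>0$ such that for $h\le h_0$ the following holds.*

(i) *Every continuous function $v_h$ on $\overline\Omega_h$ that is a polynomial of degree at most $m$ on each cell satisfies $\|\bar u-v_h\|_{L^2(\Omega_h)}\ge ch^{(1+\beta)/2}$.*

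(ii) *If $\beta>0$, every $\mu_h\in\mathcal M_h$ satisfies $\|\bar q-\mu_h\|_{H^{-2}(\Omega)}\ge ch^{(1+\beta)/2}$.*

*Proof.* Let $B$ be as in Lemma 3.3, and set $F_0=B\cap\operatorname{supp}\bar q$ and $m_0=|\bar q|(F_0)>0$. We apply that lemma with $t=\delta h$, where $\delta\le\frac12$ will be chosen independently of $h$. The test functions are then supported in $\Omega_h$.

(i) An inverse estimate, Theorem 2.3, (2.4), and Lemma 4.1 give

$$\|\nabla S_h\bar q\|^2=\langle\bar q,S_h\bar q\rangle\le Ch^{-\frac32}\sum_T|\bar q|(T)\big(\|\bar u\|_{L^2(T)}+\|\bar u-S_h\bar q\|_{L^2(T)}\big)\le Ch^{\beta-1}.$$

Let $\mathcal E=\|\bar u-v_h\|_{L^2(\Omega_h)}$. The inverse estimate for $v_h-S_h\bar q$ then yields

$$\|\nabla v_h\|_{L^2(\Omega_h)}\le Ch^{-1}(\mathcal E+h^s).$$

With the test function for $F=F_0$ we conclude that

$$m_0\le|(\bar u,\Delta\varphi)|\le\mathcal E\,\|\Delta\varphi\|+\|\nabla v_h\|_{L^2(\Omega_h)}\|\nabla\varphi\|\le C\delta^{-s}h^{-s}\mathcal E+C\delta^{1-s}.$$

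Since $s<1$, we can fix $\delta$ so that the last term is at most $m_0/2$. This gives $\mathcal E\ge ch^s$.

(ii) Let $F$ consist of the points of $F_0$ whose distance from every node exceeds $2t$. By $(\mathrm S_\beta)$ and quasi-uniformity, at most $Ch^{-\beta}$ nodes lie within distance $h$ of $F_0$. Theorem 2.3 gives

$$|\bar q|(F_0\setminus F)\le Ch^{-\beta}t^\beta=C\delta^\beta\le m_0/2$$

for a suitable $\delta$. The test function for $F$ vanishes at all nodes. Hence

$$m_0/2\le|\langle\bar q-\mu_h,\varphi\rangle|\le C(\delta h)^{-s}\|\bar q-\mu_h\|_{H^{-2}(\Omega)}.\qquad∎$$

Combining Theorems 3.1, 5.1, and 6.1 with Corollaries 3.2 and 5.2, we obtain the result announced in (1.5).

**Corollary 6.2.** *Let $0<\beta<1$, let $K$ be given by (3.3), and let Assumption 2 hold. For every $u_d\in L^\infty(\Omega)$ and $\alpha>0$, exactly one of the following cases occurs.*

(i) *The maximum principle* (R) *holds. If in addition $K_h=K$, then $\|\bar u-\bar u_h\|\le Ch|\ln h|^{11/8}$.*

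(ii) *The optimal state is unbounded, and for all small $h$*

$$ch^{\frac{1+\beta}2}\le\|\bar u-\bar u_h\|\le Ch^{\frac{1+\beta}2},\qquad ch^{\frac{1+\beta}2}\le\|\bar q-\hat q_h\|_{H^{-2}(\Omega)}\le Ch^{\frac{1+\beta}2}.$$

*Case* (ii) *occurs on the open set of desired states described in Corollary 3.2.*

*Remark 6.3.* The lower bounds concern quasi-uniform meshes and do not exclude better rates under local refinement. We do not claim a lower bound for the error in the cost functional.

## 7. Extensions

We finally examine the two ends of the scale. At a corner of $K$, corresponding to $\beta=0$, smooth data can produce a Dirac measure.

**Theorem 7.1.** *Let $v\in K$ and $\sigma>0$, and suppose that*

$$0<Su_d(x)\le Su_d(v)-\sigma|x-v|\qquad\text{for all }x\in K.\tag{7.1}$$

*If $\alpha<Su_d(v)$ is sufficiently close to $Su_d(v)$, then $\bar q$ is a positive multiple of $\delta_v$. Under Assumption 2 with $\beta=0$ we then have $ch^{1/2}\le\|\bar u-\bar u_h\|\le Ch^{1/2}$.*

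*Proof.* Let $Z=S(S\delta_v)$. Then $Z(v)=\|S\delta_v\|^2>0$, and $Z$ is Lipschitz on $K$ by the argument leading to (2.3). Set $m=(Su_d(v)-\alpha)/Z(v)$. The adjoint state belonging to $m\delta_v$ is $z=mZ-Su_d$, and $z(v)=-\alpha$. On $K$ we have

$$-\alpha+(\sigma-Cm)|x-v|\le z(x)\le Cm.$$

For small $m$ this gives (2.1), so $\bar q=m\delta_v$. In particular $(\mathrm S_0)$ holds, and Theorems 5.1 and 6.1 apply with $\beta=0$. ∎

*Remark 7.2.* Condition (7.1) can be met by a smooth $u_d$ on every polyhedron $K$. Take a vertex $v$ of the convex hull of $K$ and an affine function $\ell$, positive on $K$, whose maximum over the hull is attained only at $v$. Then set $u_d=-\Delta(\chi\ell)$, where $\chi\in C_c^\infty(\Omega)$ equals one near $K$.

For an explicit example, take

$$\Omega=B_1(0),\qquad K=[\tfrac14,\tfrac12]^3,\qquad u_d\equiv1.$$

Here $Su_d=(1-|x|^2)/6$, and (7.1) holds with $v=(\frac14,\frac14,\frac14)$ and $\sigma=\frac1{12}$. For $\alpha$ slightly below $\frac{13}{96}$, the optimal state is thus a positive multiple of a Green's function. Hence the power $h^{1/2}$ in [11, Theorem 6.4] cannot be improved in three dimensions, even for a constant desired state.

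At the other end, boundedness of the state is restored for Hölder continuous data.

**Theorem 7.3.** *Let $K$ be a $C^{1,1}$ region, and let $u_d\in L^\infty(\Omega)$ be Hölder continuous in a neighborhood of $K$. Then $\bar u\in L^\infty(\Omega)$. Under Assumption 2 with $\beta=1$ we have $\|\bar u-\bar u_h\|\le Ch|\ln h|^{11/8}$.*

*Proof.* By Schauder theory, the function $w^+$ from section 2 is $C^2$ near $\operatorname{supp}\bar q^+$. By the interior ball condition, there is $R>0$ such that every $x\in\operatorname{supp}\bar q^+$ lies on a sphere of radius $R$ contained in $K$. Let $M_t$ denote the mean over the circle formed by the points of this sphere at distance $t$ from $x$. The center of this circle has distance $t^2/(2R)$ from $x$. Since $M_t\bar z\ge\bar z(x)$, we get

$$M_tP^+-P^+(x)\le M_tw^+-w^+(x)\le Ct^2.$$

By Jensen's inequality, the quotients $t^{-2}\big(M_t|\cdot-y|-|x-y|\big)$ are bounded below by $-1/(2R)$. The trace of the Hessian of $|\cdot-y|$ on any plane is at least $|\cdot-y|^{-1}$. Taylor expansion therefore shows that, as $t\to0$, the quotients have limit at least

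$$\frac1{4|x-y|}-\frac1{2R}.$$

This includes the value $+\infty$ for $y=x$. Fatou's lemma gives $\int|x-y|^{-1}\,d\bar q^+(y)\le C$, uniformly for $x\in\operatorname{supp}\bar q^+$. By (2.2) the state is bounded above, and by symmetry it is bounded below. The error estimate is Corollary 5.2. ∎
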